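# Evaluation Complexity of Random Nonlinear Systems of Equalities and Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many evaluations of the constraints and their derivatives are needed to solve $\alpha n$ equalities and $\beta n$ inequalities on the sphere $S^n$, when the constraints are independent Gaussian (Kostlan) forms of a common degree $d$. Let $\alpha\le1$, let $\beta$ lie between a large absolute constant and $n^{1/3}$, let $2\le d\le\exp(n^{1/3})$, and put $\Lambda=4^\beta\beta^{-2(1-\alpha)}$. The system is solvable with high probability if $d\ge C4^\beta$. Nevertheless, every adaptive method needs $\exp(a\min\{\Lambda,n\})$ evaluations, and $n^{a\Lambda}$ evaluations when $\Lambda\le\sqrt n$, even to reach a coarse tolerance with probability greater than $e^{-n}$. Here $a,C>0$ are absolute constants, and no stability of the method is assumed. If $\Lambda\le\sqrt n$, $\alpha\le1-2^{-\beta}$ and $d\ge C\Lambda$, a method with unrestricted arithmetic attains the exponent $\Lambda$ up to a constant factor. In this model, therefore, Newton-like methods with polynomially many evaluations cannot handle more than $O(n)$ inequalities.

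**AMS subject classifications:** 65H10, 65K05, 65Y20, 90C30, 60G15

**Key words:** Nonlinear systems of equalities and inequalities, Newton-like methods, random polynomials, average-case complexity, oracle lower bound.

## 1. Introduction

This paper concerns the cost of finding a point of the unit sphere $S=S^n\subset\mathbb R^{n+1}$ that satisfies

$$\begin{cases}c_i(x)=0,& i\in E=\{1,\dots,m_e\},\\ c_i(x)\le0,& i\in I=\{m_e+1,\dots,m\}.\end{cases}\tag{1.1}$$

Equivalently, we seek a zero of the residual

$$F(x)=\big((c_i(x))_{i\in E},\ (\max\{0,c_i(x)\})_{i\in I}\big).\tag{1.2}$$

Newton methods [2] and trust-region methods [3] for such systems are classical. Yang, Chen and Tong [1] stressed that minimizing $\|F\|^2$ may end at a stationary point that is not a solution. They applied a smoothing Newton iteration of the type in [4] directly to (1.2). Their analysis assumes full row rank along the iteration, and so it allows no more constraints than unknowns. A solvable system can have many more inequalities than unknowns. We ask how far the restriction can be lifted by a method that must still find a true solution.

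In the worst case, exponential lower bounds follow by hiding a solution in a small region [5]. Such examples say little about typical systems. We use the standard average-case model of Kostlan, Shub and Smale [6], in which the $c_i$ are independent centered Gaussian forms of degree $d$ with

$$\mathbb E\,c_i(x)c_i(y)=\langle x,y\rangle^d.\tag{1.3}$$

This is the real version of the model in Smale's 17th problem [7], whose complex version was solved in [8, 9]. Over the reals, Montanari and Subag [10] solve $n-O(\sqrt{n\log n})$ equations of degree $d\le n^2$. Their method evaluates the constraints and their first two derivatives a number of times polynomial in $n$ and $d$. Since an inequality may be imposed as an equality, nearly the whole range $m\le n$ is tractable in this sense.

The known hardness results for such random problems concern stable algorithms. They include the results of Gamarnik, Jagannath and Wein [11] and Huang and Sellke [12] for spin glasses, and those of Montanari and Subag [13, 14] for random equations. The bounds in [12–14] are tight for algorithms whose output is a Lipschitz function of the coefficients, with a constant independent of the dimension. They do not cover a Newton iteration with line searches and restarts that runs for polynomially many steps. Lower bounds against arbitrary adaptive queries are known for Gaussian fields on trees [15] and for matrix-vector products [16].

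We prove a lower bound against arbitrary adaptive queries for (1.1), together with a matching upper bound. Put

$$\alpha=\frac{m_e}{n},\qquad \beta=\frac{m-m_e}{n},\qquad \Lambda=\frac{4^\beta}{\beta^{2(1-\alpha)}}.\tag{1.4}$$

Suppose that $\alpha\le1$, $\beta_0\le\beta\le n^{1/3}$ and $2\le d\le\exp(n^{1/3})$, where $\beta_0$ is a large absolute constant. Our results are as follows.

- To reach $\|F(x)\|\le\sqrt n/\beta$ with probability greater than $e^{-n}$, a method needs more than $\exp(a\min\{\Lambda,n\})$ evaluations. If $\Lambda\le\sqrt n$, it needs more than $n^{a\Lambda}$ (Theorem 4.1).
- With $n^K$ evaluations, $1\le K\le\sqrt n$, a method satisfies at most a fraction $\frac12+2\sqrt{\log(K\beta)/\beta}$ of the inequalities, except with probability $e^{-n}$ (Theorem 4.2). A point chosen blindly satisfies about half of them.
- If $\Lambda\le\sqrt n$, $\alpha\le1-2^{-\beta}$ and $d\ge C\Lambda$, then with high probability $n^{C\Lambda}\log(2/\mathrm{tol})$ evaluations suffice to reach $\|F(x)\|\le\mathrm{tol}$ (Theorem 4.3).
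- If $d\ge C4^\beta$, the system has a solution with high probability, even when $m_e=n$ (Theorem 4.4).

These statements count evaluations and place no limit on the arithmetic between them.

The difficulty in the lower bound is that the number of queries far exceeds the dimension. New points are then no longer nearly orthogonal to the old ones, and clustered queries reveal derivatives of high order. Our main tool is a deterministic inequality, Theorem 2.1. It says that $n^K$ linear measurements, however chosen, give appreciable information on a region no larger in volume than a cap of radius $C\sqrt{K/d}$. A Taylor expansion of order $K$ already covers a cap of comparable radius. We combine this inequality with a martingale argument. The idea of charging an explored point for its unrevealed increments goes back to the tree setting [15].

Section 2 proves the volume inequality. Section 3 defines the class of methods and gives the algorithm for the upper bound. Section 4 contains the complexity theorems, and Section 5 draws the conclusions.

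We write $\|\cdot\|$ for Euclidean and operator norms, $t^+=\max\{0,t\}$, $c=(c_1,\dots,c_m)$ and $\delta=1/\beta$. The uniform probability measure on $S$ is $\mu$. Logarithms are natural unless a base is shown. The letter $C$ denotes absolute constants, which may change from line to line. The terms $o(1)$ and "with high probability" refer to $n\to\infty$, uniformly in the other parameters.

## 2. The explained variance function and its properties

The following hypothesis is in force in Sections 2–4.

**Assumption 2.1.** The $c_i$ are independent and satisfy (1.3), and

$$0\le\alpha\le1,\qquad \beta_0\le\beta\le n^{1/3},\qquad 2\le d\le\exp(n^{1/3}).$$

The absolute constant $\beta_0$ is chosen after all other constants. Thus both $\beta$ and $n\ge\beta_0^3$ may be taken as large as needed. Note that $n+1\le m\le2\beta n$.

Let $\mathcal H$ be the space of real forms of degree $d$ on $\mathbb R^{n+1}$, with the Weyl inner product. The forms $\phi_x=\langle x,\cdot\rangle^d$ satisfy

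$$f(x)=\langle f,\phi_x\rangle,\qquad \langle\phi_x,\phi_y\rangle=\langle x,y\rangle^d.$$

Condition (1.3) says that $c_i$ is a standard Gaussian vector in $\mathcal H$. For a subspace $V\subset\mathcal H$ with orthogonal projector $P_V$, define

$$v_V(x)=\|P_V\phi_x\|^2\in[0,1],\qquad x\in S.\tag{2.1}$$

This is the part of the variance of $c_i(x)$ that is explained by $P_Vc_i$.

Fix a unit vector $p$, and write $x\in S$ as $x=bp+w$ with $w\perp p$. The binomial theorem gives $\phi_x=\sum_{l=0}^d\phi_x^l$, where $\phi_x^l$ has degree $l$ in the variables orthogonal to $p$. Terms with different $l$ are orthogonal, and

$$\langle\phi_x^l,\phi_{x'}^l\rangle=\binom dl(bb')^{d-l}\langle w,w'\rangle^l.\tag{2.2}$$

In particular, $(\|\phi_x^l\|^2)_l$ is the binomial distribution with parameters $d$ and $\|w\|^2$. Put $\phi_x^{\ge q}=\sum_{l\ge q}\phi_x^l$ and $\hat w=w/\|w\|$. The Cauchy–Schwarz inequality gives

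$$|\langle\phi_x^{\ge q},\phi_{x'}^{\ge q}\rangle|\le\|\phi_x^{\ge q}\|\,\|\phi_{x'}^{\ge q}\|\,|\langle\hat w,\hat w'\rangle|^q.\tag{2.3}$$

We record two standard facts.

**Lemma 2.1.** *For $x\in S$ and $0<r\le1$,*

$$r^n/n\le\mu\{y:1-\langle x,y\rangle^2\le r^2\}\le r^n.$$

*A Euclidean ball of radius $r>0$ meets $S$ in a set of measure at most $(2r)^n$.*

*Proof.* The variable $1-\langle x,y\rangle^2$ has the $\mathrm{Beta}(n/2,1/2)$ law. Its density is at least $t^{n/2-1}/2$, and it dominates $\mathrm{Beta}(n/2,1)$ stochastically. For the last claim, take $x$ in the intersection and use $1-\langle x,y\rangle^2\le\|x-y\|^2$. □

**Lemma 2.2.** *Let $h:\mathbb R^p\to\mathbb R^m$, $p\le m$, have independent Kostlan components of degree $k\ge0$. With probability at least $1-e^{-(k+1)^2m/2}$,*

$$\|D^jh(u)\|\le2(k+1)^{j+1}\max\{1,\|u\|\}^k\sqrt m\qquad(u\in\mathbb R^p,\ j=0,1,2).$$

*Proof.* We may write $\langle u_0,h(u)\rangle=\mathcal G(u_0,u,\dots,u)$, where the tensor $\mathcal G$ has independent standard Gaussian entries. For $t_j\in[-1,1]$, induction gives $1-\prod t_j\le\sum(1-t_j)$. The Sudakov–Fernique inequality therefore bounds the expected multilinear norm of $\mathcal G$ by $\sqrt m+k\sqrt p$. By Gaussian concentration, this norm is at most $2(k+1)\sqrt m$ with the stated probability. Differentiation finishes the proof. □

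**Definition 2.1.** A number $K\ge1$ is *admissible* for $Q\ge1$ if one of the following holds:

$$\text{(a)}\ \ Q\le e^K\ \text{ and }\ K\le n;\qquad\qquad\text{(b)}\ \ Q\le n^K\ \text{ and }\ K\le\sqrt n.$$

Case (a) of the next theorem is a packing argument. In case (b), packing would give $K\log n$ in place of $K$, which is useless for fixed $\beta$. We remove the logarithm by tilting the measure until it is sub-Gaussian on its own scale. Reducing correlations by a tilt of small entropy cost is in the spirit of [17].

**Theorem 2.1.** *Let $K$ be admissible for $Q$, let $\dim V\le2Q$, and let $0<\varepsilon\le1$. Then*

$$\mu\{x:v_V(x)>\varepsilon\}\le\frac1\varepsilon\left(\frac{C(K+\log(1/\varepsilon))}{d}\right)^{n/2}.\tag{2.4}$$

*Proof.* Let $A=\{v_V>\varepsilon\}$. We may assume that $\mu(A)>0$.

*Packing.* Suppose that $x_1,\dots,x_J\in A$ satisfy $|\langle x_i,x_j\rangle|^d\le\varepsilon/(4Q)$ for $i\ne j$. The Gram matrix of the $\phi_{x_i}$ has norm at most $1+J\varepsilon/(4Q)$. Hence

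$$J\varepsilon<\sum_i\|P_V\phi_{x_i}\|^2\le2Q+J\varepsilon/2,$$

and $J<4Q/\varepsilon$. Take a maximal such family. Every $x\in A$ then satisfies $1-\langle x,x_i\rangle^2\le(2/d)\log(4Q/\varepsilon)$ for some $i$. By Lemma 2.1,

$$\mu(A)\le\frac{4Q}{\varepsilon}\left(\frac{2\log(4Q/\varepsilon)}d\right)^{n/2}.$$

Since $Q\le e^n$, this proves (2.4) in case (a), and in case (b) when $\varepsilon\le n^{-K}$.

*Tilting.* Assume now (b) and $\varepsilon>n^{-K}$. Set

$$\kappa=n^{3/5},\qquad q=\lceil80K\rceil,\qquad U=4\big(q+2+\log(1/\varepsilon)\big),\qquad\lambda_*=\kappa d/U.$$

If $U\ge d$, then (2.4) is trivial. So assume $U<d$, which gives $\lambda_*\ge1$. Define

$$Z(\lambda,z)=\int_Ae^{-\lambda\|x-z\|^2}\,d\mu(x),$$

and let $(\lambda,z)$ maximize $\lambda^\kappa Z(\lambda,z)$ on $(0,\lambda_*]\times\mathbb R^{n+1}$. The maximum is attained, because $Z\le1$ and projecting $z$ onto the unit ball does not decrease $Z$. Let $\nu$ be the probability measure on $A$ with density $e^{-\lambda\|x-z\|^2}/Z(\lambda,z)$, and write $y=x-z$.

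Comparison with $(\lambda,z+\xi/(2\lambda))$ gives $\int e^{\langle\xi,y\rangle}d\nu\le e^{\|\xi\|^2/(4\lambda)}$ for every $\xi$. Thus, for every unit vector $u$ and every $t\ge0$,

$$\nu\{\lambda\langle y,u\rangle^2\ge t\}\le2e^{-t},\qquad\int(\lambda\langle y,u\rangle^2)^q\,d\nu\le2q^q.\tag{2.5}$$

We claim that $\lambda>\lambda_*/2$. Suppose otherwise. Comparison with $(2\lambda,z)$ gives $\int e^{-\lambda\|y\|^2}d\nu\le2^{-\kappa}$, so

$$\nu\{\lambda\|y\|^2\le\kappa/2\}\le(\sqrt e/2)^\kappa.$$

Choose a unit vector $p$ with $z\in\mathbb Rp$, and use the decomposition (2.2). We have $\|y\|^2=\langle y,p\rangle^2+\|w\|^2$. By (2.5) with $t=\kappa/4$, the set

$$A'=\{x\in A:\lambda\|w\|^2\ge\kappa/4\}$$

has $\nu(A')\ge1/2$. On $A'$ we have $d\|w\|^2\ge U/2$, and therefore

$$\sum_{l<q}\|\phi_x^l\|^2\le2^q(1-\|w\|^2/2)^d\le2^qe^{-U/4}\le\varepsilon/4.$$

It follows that $\|P_V\phi_x^{\ge q}\|^2\ge\varepsilon/4$ on $A'$. So the operator $T=\int_{A'}\phi_x^{\ge q}\otimes\phi_x^{\ge q}\,d\nu$ satisfies $\operatorname{tr}(P_VT)\ge\varepsilon/8$.

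On the other hand, $\langle w,\hat w'\rangle=\langle y,\hat w'\rangle$. Hence $\langle\hat w,\hat w'\rangle^2\le(4/\kappa)\lambda\langle y,\hat w'\rangle^2$ for $x,x'\in A'$. By (2.3) and (2.5),

$$\|T\|_{\rm HS}^2\le\iint_{A'\times A'}\langle\hat w,\hat w'\rangle^{2q}\,d\nu\,d\nu\le2(4q/\kappa)^q\le2n^{-4K},$$

where we used $4q/\kappa\le n^{-1/20}$. Consequently

$$n^{-2K}/64<\varepsilon^2/64\le\dim V\cdot\|T\|_{\rm HS}^2\le4n^{-3K}.$$

This is false for large $n$, and the claim follows.

Comparison with $(\lambda/2,z)$ gives $\int e^{\lambda\|y\|^2/2}d\nu\le2^\kappa$. Thus at least half of $\nu$ lies in the ball $\|y\|^2\le2\kappa/\lambda$, and $2\kappa/\lambda\le4U/d$ by the claim. Lemma 2.1 yields $Z(\lambda,z)\le2(16U/d)^{n/2}$. Finally, comparison with $(1,0)$ gives

$$\mu(A)\le e\lambda^\kappa Z(\lambda,z)\le2e(\kappa d)^\kappa(16U/d)^{n/2}.$$

Since $\log d\le n^{1/3}$, we have $(\kappa d)^\kappa\le e^n$. This proves (2.4). □

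## 3. Evaluation methods

**Definition 3.1.** A *query* is an element $e\in\mathcal H$, and its answer is the vector $(\langle c_i,e\rangle)_{i=1}^m$. An *evaluation method* with $Q$ queries makes at most $Q$ queries and then returns a point $\hat x\in S$. Each query, and the output, is an arbitrary measurable function of the earlier answers and of an independent random seed.

**Remark 3.1.** (i) One query returns the value of $c$ at any point of $\mathbb R^{n+1}$, or any one partial derivative of any order. It can also return one coefficient of every $c_i$, or an average of $c$ against a smoothing kernel. A Jacobian costs $n+1$ queries.

(ii) The class contains the smoothing Newton-like method of [1], with any smoothing function and line search, and any extension of it to $m>n$ that uses values and derivatives. It also contains the methods of [2, 3, 10], Levenberg–Marquardt and tensor methods, random restarts and simulated annealing. The iterates need not lie on $S$, and subproblems may be solved to global optimality.

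In proving lower bounds we condition on the seed, so that the method is deterministic. By the Gram–Schmidt process, we may assume that each query $e_t$ is either zero or a unit vector orthogonal to the earlier ones. Let $g_t$ be its answer, let $\mathcal F_t=\sigma(g_1,\dots,g_t)$, and let $V_t=\operatorname{span}\{e_1,\dots,e_t\}$. Note that $e_t$ is $\mathcal F_{t-1}$-measurable.

**Lemma 3.1.** *Given $\mathcal F_{t-1}$, the vector $g_t$ is standard Gaussian when $e_t\ne0$. Given $\mathcal F_t$, the vector $c(y)$, $y\in S$, is Gaussian with mean $\sum_{s\le t}e_s(y)g_s$ and covariance $(1-v_{V_t}(y))\,\mathrm{Id}$.*

*Proof.* Orthogonal components of a standard Gaussian vector are independent. By induction on $t$, given $\mathcal F_t$ the vectors $c_i-P_{V_t}c_i$ are therefore independent and standard Gaussian in $V_t^\perp$. Both claims follow. □

We now describe the method that attains the lower bound. It needs an additional hypothesis, in which $C_1\ge2$ is an absolute constant fixed in Lemma 3.3.

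**Assumption 3.1.** $\Lambda\le\sqrt n$, $\ \alpha\le1-2^{-\beta}$, and $d\ge C_1\Lambda$.

Put $R=C_1\Lambda$, $\gamma=2^{-\beta}$ and $\eta=e^{-R/40}$. Since $\Lambda\ge4^\beta/\beta^2$, we have

$$\gamma\ge n^{-3/10},\qquad\delta\ge\gamma\ge1/R.\tag{3.1}$$

For $u\in\mathbb R^n$ let $x(u)=(\sqrt{1-R/d},\sqrt{R/d}\,u)$. By (2.2),

$$P(u):=c(x(u))=\sum_{k=0}^d\sqrt{p_k}\,h_k(u).\tag{3.2}$$

Here $(p_k)$ is the binomial distribution with parameters $d$ and $R/d$. The maps $h_k:\mathbb R^n\to\mathbb R^m$ are independent, and $h_k$ has independent Kostlan components of degree $k$. Define

$$\omega=\sum_{R/2\le k\le3R}p_k,\qquad G=\omega^{-1/2}\sum_{R/2\le k\le3R}\sqrt{p_k}\,h_k.$$

The Chernoff bounds give $1-\omega\le2e^{-R/8}$. Let $f(u)=\frac12\|F(x(u))\|^2$.

**Algorithm 3.1.** (Taylor model method)

**Step 0:** Choose $\mathrm{tol}\in(0,1]$. Query all the coefficients of $G$.

**Step 1:** Using $G$ alone, find a unit vector $u^0\in\mathbb R^n$ with the following two properties.

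(a) $|G_i(u^0)|\le\eta$ for $i\in E$, and $G_i(u^0)\le-\delta$ for $i\in I$.

(b) For every $J\subset I$ with $|J|\le\gamma^3n$, the rows $E\cup J$ of $DG(u^0)$, restricted to $(u^0)^\perp$, have least singular value at least $\gamma\sqrt n/4$.

If there is no such vector, stop with failure. Otherwise set $t:=0$.

**Step 2:** If $\|F(x(u^t))\|\le\mathrm{tol}/2$, return $\hat x=x(u^t)/\|x(u^t)\|$.

**Step 3:** Set $u^{t+1}=u^t-\nabla f(u^t)/(2R^{10}n)$, increase $t$ by one, and go to Step 2.

**Remark 3.2.** Step 0 uses at most $(n+1)^{3R}$ queries, and each pass through Steps 2 and 3 uses $n+1$. Step 1 uses none. Its conditions are semialgebraic, so $u^0$ can be chosen measurably. We do not claim that this search is computationally efficient.

The next lemma is used in two second moment computations.

**Lemma 3.2.** *Let $X,Y$ be standard, jointly Gaussian variables with correlation $\rho$, where $|\rho|\le s<1$. Let $0\le b\le1/10$ and $p=\mathbb P(X\le-b)$. Then, for every $\eta>0$,*

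$$\frac{\mathbb P(|X|\le\eta,|Y|\le\eta)}{\mathbb P(|X|\le\eta)^2}\le\frac1{\sqrt{1-s^2}},\qquad\frac{\mathbb P(X\le-b,Y\le-b)}{p^2}\le\min\left\{e^{2s},\ \frac{e^{-\sqrt{1-s^2}/4}}p\right\}.$$

*Proof.* We have

$$\mathbb P(|Y|\le\eta\mid X)\le\mathbb P(\sqrt{1-\rho^2}\,|X|\le\eta)\le\mathbb P(|X|\le\eta)/\sqrt{1-\rho^2},$$

which gives the first bound. Call the second ratio $L(\rho)$. The classical formula for the derivative of a Gaussian orthant probability gives

$$L'(\rho)=\frac{e^{-b^2/(1+\rho)}}{2\pi p^2\sqrt{1-\rho^2}}>0,\qquad L(0)=1,\qquad L(1)=1/p.$$

Since $0.45\le p\le0.5$, we have $0.6\le\sqrt{1-\rho^2}\,L'(\rho)\le0.8$ on $[0,1)$. Thus $L(s)\le1+0.8\arcsin s$ and $L(s)\le1/p-0.6\arccos s$. These imply the two stated bounds. □

**Lemma 3.3.** *If $C_1$ is large enough and Assumption 3.1 holds, then Step 1 succeeds with high probability.*

*Proof.* Let $Y$ be the normalized measure of the set of unit vectors satisfying (a). We first show that $\mathbb EY^2\le(1+o(1))(\mathbb EY)^2$.

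Let $t$ be the inner product of two independent uniform unit vectors in $\mathbb R^n$. Its density is at most $\sqrt n(1-t^2)^{(n-3)/2}$. Put $k=R/2$, $s=|t|^k$ and $w=\sqrt{1-s^2}$. The correlation of $G_i$ at the two vectors has absolute value at most $s$. We apply Lemma 3.2 with $b=\delta$. Since $p\ge(1-\delta)/2$, we have $p^{-\beta n}\le2^{\beta n}e^{2n}$, and so

$$\frac{\mathbb EY^2}{(\mathbb EY)^2}\le\mathbb E_t\left[w^{-m_e}\min\{e^{2\beta ns},\ 2^{\beta n}e^{2n-\beta nw/4}\}\right].\tag{3.3}$$

We split this expectation into three ranges, using $1-t^2\le\log(1/s^2)/k$.

If $s\ge1/100$, then $1-t^2\le10^4w^2/k$. By (3.1), the exponent $j=n-3-m_e$ lies in $[0,n]$, so $(\beta w)^je^{-\beta nw/4}\le4^n$. This range contributes at most

$$C^nk^{-(n-3)/2}\beta^{-j}2^{\beta n}=C^n(k\beta^2)^{3/2}(\Lambda/k)^{n/2}.$$

This is $o(1)$ if $C_1$ is large.

If $s<1/100$, the expression in brackets in (3.3) is at most $e^{3\beta ns}$. When moreover $s\ge e^{-\sqrt k}$, we have $1-t^2\le2/\sqrt k\le e^{-\beta/2}$. This range contributes at most $2\sqrt n\exp(-\beta(n-3)/4+0.03\beta n)=o(1)$.

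If $s<e^{-\sqrt k}$, then $3\beta s\le3\beta|t|^3\sqrt s\le|t|^3/100$. This range contributes at most $\mathbb E_t\,e^{n|t|^3/100}$. Splitting at $|t|=n^{-2/5}$ shows that this is $1+o(1)$.

Thus $Y/\mathbb EY\to1$ in probability.

Now fix a unit vector $u$. The matrix $DG(u)|_{u^\perp}$ is independent of $G(u)$, and its entries are independent centered Gaussians of a common variance at least one. A standard Gaussian $r\times(n-1)$ matrix with $r\le n-1$ has least singular value at least $\sqrt{n-1}-\sqrt r-\tau$, except with probability $e^{-\tau^2/2}$ [18, Theorem II.13]. For $r\le(1-\gamma+\gamma^3)n$ we have $\sqrt{n-1}-\sqrt r\ge3\gamma\sqrt n/8$. Taking $\tau=\gamma\sqrt n/8$, we see that (b) fails at $u$ with probability at most

$$(e\beta/\gamma^3)^{\gamma^3n}e^{-\gamma^2n/128}\le e^{-\gamma^2n/256}=o(1).$$

The set where (a) holds and (b) fails therefore has expected measure $o(\mathbb EY)$. Markov's inequality completes the proof. □

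## 4. Complexity analysis

The first lemma shows that adaptivity gains little. On the region that a method has explored, the constraints behave almost as they would on a fixed region of the volume allowed by Theorem 2.1.

**Lemma 4.1.** *Let $K\le4^\beta$ be admissible for $Q$, and let $V$ be the span of the queries of a deterministic method with at most $2Q$ queries. Let $W:\mathbb R^m\to[0,e^{500m}]$ be measurable. With $g$ standard Gaussian in $\mathbb R^m$, put*

$$B(W)=\sup\{\mathbb E\,W(M+sg):\ \|M\|\le n/\sqrt m,\ \ 1/2\le s^2\le1\}.$$

*Then*

$$\mathbb E\int_{\{v_V>\beta^{-3}\}}W(c(y))\,d\mu(y)\le d^{-n/2}\left[\big(C(K+\log\beta)\big)^{n/2}B(W)+e^{-\beta m/400}\right].\tag{4.1}$$

*Proof.* Fix $y\in S$, and put $\varepsilon_l=4^{-l}\beta^{-3}$ for $l\ge0$. The nondecreasing sequence $v_t=\sum_{s\le t}e_s(y)^2$ is predictable, that is, $v_t$ is $\mathcal F_{t-1}$-measurable. Let

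$$M(y)=\sum_{t:\,v_t\le\varepsilon_0}e_t(y)g_t.$$

The event $\{v_{t-1}\le\varepsilon_0<v_t\}$ belongs to $\mathcal F_{t-1}$. On this event, Lemma 3.1 shows that the conditional law of $c(y)$ given $\mathcal F_{t-1}$ has mean $M(y)$ and covariance $(1-v_{t-1})\mathrm{Id}$. Summing over $t$ gives

$$\mathbb E\big[W(c(y));\,v_V(y)>\varepsilon_0\big]\le B(W)\,\mathbb P(v_V(y)>\varepsilon_0)+e^{500m}\,\mathbb P(\|M(y)\|>n/\sqrt m).\tag{4.2}$$

Theorem 2.1 holds for every realization of $V$. By Fubini's theorem, and since $\beta^3\le n$, the integral of the first term in (4.2) is bounded by the first term in (4.1).

For the second term, write $M(y)=\sum_{l\ge0}M^l$, where $M^l$ collects the indices with $\varepsilon_{l+1}<v_t\le\varepsilon_l$. Then $M^l=0$ unless $v_V(y)>\varepsilon_{l+1}$. The coefficients of the $g_t$ in $M^l$ are predictable, and their squares sum to at most $\varepsilon_l$. On the event $\{v_{t-1}\le\varepsilon_{l+1}<v_t\}$, all terms of $M^l$ have index at least $t$. On that event the exponential martingale gives

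$$\mathbb E[e^{\langle\xi,M^l\rangle}\mid\mathcal F_{t-1}]\le e^{\varepsilon_l\|\xi\|^2/2}\qquad(\xi\in\mathbb R^m).$$

Averaging over $\xi\sim N(0,\mathrm{Id}/(2\varepsilon_l))$ bounds the conditional expectation of $\exp(\|M^l\|^2/(4\varepsilon_l))$ by $2^{m/2}$. Summing over $t$, we obtain

$$\mathbb P(\|M^l\|^2>4\varepsilon_l\tau)\le2^{m/2}e^{-\tau}\,\mathbb P(v_V(y)>\varepsilon_{l+1})\qquad(\tau>0).\tag{4.3}$$

If $\|M(y)\|>n/\sqrt m$, then $\|M^l\|>\frac14(\frac34)^ln/\sqrt m$ for some $l$. Since $m\le2\beta n$, this implies

$$\frac{\|M^l\|^2}{4\varepsilon_l}>\left(\frac94\right)^l\frac{\beta^3n^2}{64m}\ge\frac{(1+l)\beta m}{256}.$$

Because $K\le4^\beta$ and $\beta n\le m$, Theorem 2.1 gives $\mu\{v_V>\varepsilon_{l+1}\}\le d^{-n/2}e^{C(1+l)m}$. Integrating (4.3) over $y$ now yields

$$\int\mathbb P(\|M(y)\|>n/\sqrt m)\,d\mu(y)\le d^{-n/2}\sum_{l\ge0}e^{(1+l)m(C-\beta/256)}\le d^{-n/2}e^{-\beta m/300}.$$

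Multiplication by $e^{500m}$ proves (4.1) for $\beta\ge\beta_0$. □

Next we pass from one good point to a set of positive volume. For $x\in S$ define the cap

$$\Gamma_x=\{y\in S:\langle x,y\rangle\ge\sqrt{1-\delta^2/d}\}.$$

For $y\in\Gamma_x$ write

$$c(y)=\theta(y)c(x)+\delta\Delta(y),\qquad\theta(y)=\langle x,y\rangle^d.\tag{4.4}$$

Then $\theta(y)^2\ge1-\delta^2$, so $\theta(y)\in[1/2,1]$. By Lemma 2.1,

$$\mu(\Gamma_x)\ge\beta^{-n}d^{-n/2}/(2n).\tag{4.5}$$

Let $N_i(x)^2$ be the average of $\Delta_i(y)^2$ over $\Gamma_x$.

**Lemma 4.2.** *There is a fixed finite set $\mathcal X\subset S$ such that the following hold with probability at least $1-e^{-2n}$.*

*(i) If $\hat x\in S$ and $x$ is a nearest point of $\mathcal X$, then $\|c(x)-c(\hat x)\|\le\delta\sqrt n$.*

*(ii) For every $x\in\mathcal X$, we have $\sum_{i=1}^m(N_i(x)^2-2)^+\le n$.*

*Proof.* Take a net of mesh $1/(2(d+1)^2m)$ with at most $\exp(Cn^{4/3})$ points. By Lemma 2.2, statement (i) fails with probability at most $e^{-4m}$.

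Fix $x\in\mathcal X$, and use (2.2) with $p=x$. Then $\delta\Delta_i(y)=\langle c_i,\phi_y^{\ge1}\rangle$ and $\|\phi_y^{\ge1}\|\le\delta$. By (2.3), the covariance of $\Delta_i$ at two points is at most $|\langle\hat w,\hat w'\rangle|$ in absolute value. For $y$ uniform on $\Gamma_x$, the direction $\hat w$ is uniform on the unit sphere of $x^\perp$. With respect to the normalized measure on $\Gamma_x$, the covariance operator thus has trace at most $1$ and Hilbert–Schmidt norm at most $n^{-1/2}$.

Hence $N_i(x)^2$ has the law of $\sum_j\lambda_j\chi_j^2$, where the $\chi_j$ are independent standard Gaussians, $\sum_j\lambda_j\le1$, and $0\le\lambda_j\le n^{-1/2}$. For $\tau=\sqrt n/4$,

$$\mathbb E\,e^{\tau N_i(x)^2}=\prod_j(1-2\tau\lambda_j)^{-1/2}\le e^{2\tau},\qquad\text{so}\qquad\mathbb E\,e^{\tau(N_i(x)^2-2)^+}\le2.$$

The $c_i$ are independent, so (ii) fails at $x$ with probability at most $2^me^{-n^{3/2}/4}$. Since $m\le2n^{4/3}$, a union bound over $\mathcal X$ finishes the proof. □

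The weight that we use in Lemma 4.1 is a softened indicator of feasibility. Define

$$\psi_E(t)=-\sqrt{|t|},\qquad\psi_I(t)=500(1+|t|)^{-3/2}-\sqrt{t^+}.$$

The positive term in $\psi_I$ pays for the nearly active inequalities that change sign inside a cap.

**Lemma 4.3.** *Let $t\in\mathbb R$, and let $\theta,\Delta$ be random variables with $\theta\in[1/2,1]$ and $\mathbb E\Delta^2=N^2$. Then*

$$\mathbb E\psi_E(\theta t+\Delta)\ge-3-t^2-(N^2-2)^+,\qquad\mathbb E\psi_I(\theta t+\Delta)\ge-3\big((t^+)^2+(N^2-2)^+\big).$$

*Proof.* The first bound follows from $\mathbb E\sqrt{|\theta t+\Delta|}\le\sqrt{|t|}+\sqrt N$.

For the second, put $X=(t^+)^2+(N^2-2)^+$. If $X\ge1$, then $\mathbb E\psi_I\ge-\sqrt{t^+}-\sqrt N\ge-3X$.

If $X<1$, then $t<1$ and $N<2$. Hence $\mathbb P(|\Delta|\le4)\ge3/4$, and

$$500\,\mathbb E(1+|\theta t+\Delta|)^{-3/2}\ge375(5+|t|)^{-3/2}\ge33(1+|t|)^{-3/2}.$$

For $|t|\le1$ we have $\mathbb E\sqrt{(\theta t+\Delta)^+}\le1+\sqrt2$. For $t<-1$ we have $\sqrt{(\theta t+\Delta)^+}\le\Delta^2(2/|t|)^{3/2}$. In both cases the expectation is at most $32(1+|t|)^{-3/2}$. Thus $\mathbb E\psi_I\ge0$. □

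We can now prove the main result.

**Theorem 4.1.** *There is an absolute constant $a>0$ with the following property. Let Assumption 2.1 hold, and suppose that*

$$Q\le\exp(a\min\{\Lambda,n\}),\qquad\text{or that}\qquad\Lambda\le\sqrt n\ \text{ and }\ Q\le n^{a\Lambda}.$$

*Then the output $\hat x$ of every evaluation method with $Q$ queries satisfies*

$$\mathbb P\big(\|F(\hat x)\|\le\sqrt n/\beta\big)\le e^{-n}.$$

*Proof.* Take $a\le1$, and put $K=a\min\{\Lambda,n\}$. For large $\beta_0$, the number $K$ is admissible for $Q$, and $K\le4^\beta$ and $\log\beta\le a\Lambda$.

Round $\hat x$ to a nearest point $x\in\mathcal X$, and append the query $\phi_x$. The total number of queries is at most $2Q$. Their span $V$ contains $\phi_x$, so

$$v_V(y)\ge\theta(y)^2>\beta^{-3}\qquad(y\in\Gamma_x).\tag{4.6}$$

Define

$$W(\zeta)=\exp\Big(\sum_{i\in E}\psi_E(\zeta_i/\delta)+\sum_{i\in I}\psi_I(\zeta_i/\delta)\Big)\le e^{500m}.$$

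We first bound $B(W)$. The functions $e^{\psi_E}$ and $e^{\psi_I}-\mathbf 1_{(-\infty,0]}$ are nonnegative and integrable on $\mathbb R$. A Gaussian density of variance at least $1/2$ is bounded by $1$. So each equality contributes a factor at most $C\delta$ to $\mathbb E\,W(M+sg)$, and each inequality a factor at most $\frac12+|M_i|+C\delta$. Since $\sum_i|M_i|\le n$ and $\delta|I|=n$,

$$B(W)\le C^n\beta^{-\alpha n}2^{-\beta n}.\tag{4.7}$$

Suppose that the event of Lemma 4.2 occurs and that $\|F(\hat x)\|\le\delta\sqrt n$. Then $\|F(x)\|\le2\delta\sqrt n$. Apply Lemma 4.3 to each coordinate of (4.4), with $y$ uniform on $\Gamma_x$ and $t=c_i(x)/\delta$. The average of $\log W(c(y))$ over $\Gamma_x$ is at least $-3n-3(4n+n)=-18n$. Jensen's inequality, (4.5) and (4.6) give

$$\int_{\{v_V>\beta^{-3}\}}W(c(y))\,d\mu(y)\ge e^{-18n}\beta^{-n}d^{-n/2}/(2n).$$

By Markov's inequality, Lemma 4.1 and (4.7), the probability of success is at most

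$$e^{-2n}+2ne^{18n}\beta^n\left[\big(C(K+\log\beta)\big)^{n/2}\beta^{-\alpha n}2^{-\beta n}+e^{-\beta m/400}\right]\le2e^{-2n}+\left(\frac{C(K+\log\beta)}{\Lambda}\right)^{n/2}.$$

The last term is at most $(2Ca)^{n/2}$, where $C$ does not depend on $a$. A small enough $a$ completes the proof. □

The same argument shows that a small budget achieves little more than guessing.

**Theorem 4.2.** *Let Assumption 2.1 hold, let $K$ be admissible for $Q$, and put $\vartheta=2\sqrt{\log(K\beta)/\beta}$. With probability at least $1-e^{-n}$, the output of an evaluation method with $Q$ queries satisfies at most $(\frac12+\vartheta)\beta n$ of the inequalities.*

*Proof.* We may assume that $K\le4^\beta$, since otherwise $\vartheta>1$. Round the output and append a query as in the preceding proof. Put $h=\delta^{2/3}$. Let $W(\zeta)=1$ if $\zeta_i\le h$ for at least $(\frac12+\vartheta-32h)\beta n$ indices $i\in I$, and let $W(\zeta)=0$ otherwise.

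On the event of Lemma 4.2, the average of $\|c(y)-\theta(y)c(\hat x)\|^2$ over $\Gamma_x$ is at most

$$2\delta^2n+2\delta^2(2m+n)\le16\delta^2\beta n.$$

So on at least half of $\Gamma_x$, at most $32h\beta n$ coordinates of this difference exceed $h$. If $\hat x$ satisfies more than $(\frac12+\vartheta)\beta n$ inequalities, then $W(c(y))=1$ on that half.

Under each law in the definition of $B(W)$, the expected number of $i\in I$ with $\zeta_i\le h$ is at most $(\frac12+h)\beta n+n\le(\frac12+2h)\beta n$. Since $\vartheta\ge68h$, Hoeffding's inequality gives

$$B(W)\le e^{-\vartheta^2\beta n/2}=(K\beta)^{-2n}.$$

By Lemma 4.1, (4.5) and (4.6), the exceptional probability is at most

$$e^{-2n}+4n\beta^n\left[(CK\beta)^{n/2}(K\beta)^{-2n}+e^{-\beta m/400}\right]\le e^{-n}.\qquad\square$$

The next theorem shows that the exponent in Theorem 4.1 has the right order.

**Theorem 4.3.** *Let Assumptions 2.1 and 3.1 hold. With high probability, system (1.1) has a solution, and for every $\mathrm{tol}\in(0,1]$ Algorithm 3.1 returns $\hat x\in S$ with $\|F(\hat x)\|\le\mathrm{tol}$ after at most $n^{C\Lambda}\log(2/\mathrm{tol})$ queries.*

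*Proof.* By Lemma 3.3, we may assume that $u^0$ exists. The remainder $T=P-\sqrt\omega\,G$ is independent of $G$, and hence of $u^0$. Given $u^0$, the entries of $T(u^0)$ are independent centered Gaussians of variance at most $2e^{-R/8}$. The entries of $DT(u^0)|_{(u^0)^\perp}$ are independent centered Gaussians of variance

$$\sum_{k\notin[R/2,3R]}kp_k\le\Big((1-\omega)\sum_kk^2p_k\Big)^{1/2}\le2Re^{-R/16}.$$

Since $m\le2Rn$, with high probability

$$\|T(u^0)\|\le\eta\sqrt n,\qquad\|DT(u^0)|_{(u^0)^\perp}\|\le\eta\sqrt n.\tag{4.8}$$

With high probability, Lemma 2.2 applies to all the $h_k$ at once. For $\|u\|\le1+1/R$ and $j=0,1,2$, the Cauchy–Schwarz inequality then gives

$$\|D^jP(u)\|\le2\sqrt m\sum_k\sqrt{p_k}(k+1)^3e^{k/R}\le C\sqrt m\Big(\sum_kp_k(k+1)^8e^{2k/R}\Big)^{1/2}\le R^5\sqrt n.\tag{4.9}$$

The last step uses $(k+1)^8\le CR^8e^{k/R}$ and $\sum_kp_ke^{3k/R}\le C$.

Let $\mathcal B$ be the closed ball of radius $R^{-10}$ about $u^0$. By (4.8) and (4.9),

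$$\|P(u)-\sqrt\omega\,G(u^0)\|\le2R^{-5}\sqrt n\qquad(u\in\mathcal B).$$

By Step 1(a), each inequality violated at $u$ contributes at least $\delta^2/4$ to the square of the left side. By (3.1), there are at most $16R^{-8}n\le\gamma^3n$ such inequalities. So Step 1(b) applies. The rows of $DP(u)$ belonging to the equalities and the violated inequalities have least singular value at least

$$(\sqrt\omega\,\gamma/4-\eta-R^{-5})\sqrt n\ge R^{-2}\sqrt n.$$

Therefore

$$\|\nabla f(u)\|^2\ge2R^{-4}n\,f(u)\qquad(u\in\mathcal B).\tag{4.10}$$

The rest is Polyak's classical argument [19]. By (4.9), $\nabla f$ is Lipschitz on $\mathcal B$ with constant $2R^{10}n$. Also $\|F(x(u^0))\|\le2\eta\sqrt n$. As long as the iterates stay in $\mathcal B$, (4.10) gives $f(u^{t+1})\le(1-R^{-14}/2)f(u^t)$, and hence

$$\|F(x(u^t))\|\le2\eta\sqrt n\,(1-R^{-14}/4)^t,\qquad\|u^{t+1}-u^t\|\le\eta R^{-5}(1-R^{-14}/4)^t.$$

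These lengths sum to at most $4R^9\eta<R^{-10}$. By induction the iterates never leave $\mathcal B$. If the iteration is continued indefinitely, it converges to a zero of $f$, which gives a solution of (1.1).

On $\mathcal B$ we have $\|x(u)\|^d\ge1/2$, so normalization at most doubles the residual. The algorithm stops after at most $1+4R^{14}\log(4\sqrt n/\mathrm{tol})$ gradient steps. The query bound follows from Remark 3.2. □

It remains to prove solvability without Assumption 3.1, and in particular for square systems. We use three results of Subag [20, Theorems 1 and 2, Corollary 9]; the first is due to Kostlan, Shub and Smale. Let $\mathcal Z\subset S$ be the zero set of $n$ independent Kostlan forms of degree $d\ge2$. Then, uniformly in $d$,

$$\mathbb E|\mathcal Z|=2d^{n/2},\qquad\mathbb E|\mathcal Z|^2=(1+o(1))(\mathbb E|\mathcal Z|)^2.\tag{4.11}$$

Moreover, for every interval $J\subset(-1,1)$,

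$$\frac{\mathbb E\,\#\{(x,y)\in\mathcal Z^2:\langle x,y\rangle\in J\}}{(\mathbb E|\mathcal Z|)^2}\le Cn\sup_{t\in J}q(t)^{(n-1)/2},\qquad q(t)=\frac{1-t^2}{1-t^{2d}}.\tag{4.12}$$

**Theorem 4.4.** *There is an absolute constant $C_2$ such that, if Assumption 2.1 holds and $d\ge C_24^\beta$, then (1.1) has a solution with high probability.*

*Proof.* By adding equalities we may assume that $m_e=n$. Let $Y$ be the number of points of $\mathcal Z$ that satisfy all the inequalities, so that $\mathbb EY=2^{-\beta n}\mathbb E|\mathcal Z|$. For a pair of zeros put $t=\langle x,y\rangle$ and $s=|t|^d$. Lemma 3.2 with $b=0$ gives

$$\frac{\mathbb EY^2}{(\mathbb EY)^2}\le\frac1{(\mathbb E|\mathcal Z|)^2}\,\mathbb E\sum_{x,y\in\mathcal Z}\min\{2,e^{2s}\}^{\beta n}.$$

The pairs $y=\pm x$ contribute at most $(4^\beta/d)^{n/2}=o(1)$. We estimate the other pairs by (4.12).

If $s\ge1/100$, then $q(t)\le10^4/d$. These pairs contribute at most $Cn2^\beta(10^4\cdot4^\beta/d)^{(n-1)/2}$, which is $o(1)$ for large $C_2$.

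If $e^{-\sqrt d}\le s<1/100$, then $q(t)\le4/\sqrt d\le e^{-\beta/2}$. These pairs contribute at most $Cn\exp(-\beta(n-1)/4+\beta n/50)=o(1)$.

If $s<e^{-\sqrt d}$, the summand is at most $e^{n|t|^3/100}$, as in Lemma 3.3. By (4.11), the pairs with $|t|\le n^{-2/5}$ contribute at most $1+o(1)$. The remaining pairs lie in $O(\log n)$ ranges $r\le|t|\le2r$ with $n^{-2/5}\le r\le1$. In such a range $q(t)\le1/(1+r^2)\le e^{-r^2/2}$, so it contributes at most $Cn\exp(-(n-1)r^2/4+nr^2/25)$. These contributions sum to $o(1)$.

Thus $\mathbb P(Y>0)\ge(\mathbb EY)^2/\mathbb EY^2\ge1-o(1)$. □

## 5. Consequences and conclusions

The theorems give a simple dichotomy at the degree $d=n^2$, where [10] solves almost $n$ equations with polynomially many evaluations.

**Corollary 5.1.** *In the model (1.3), let $d=n^2$, $m_e\le n/2$ and $\beta=\beta(n)\le\frac34\log_2n$. Then (1.1) is solvable with high probability. For the task of finding $x\in S$ with $\|F(x)\|\le1$, the following hold.*

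*(i) If $\beta$ is bounded, polynomially many queries suffice with high probability.*

*(ii) If $\beta\to\infty$, every method with polynomially many queries succeeds with probability at most $e^{-n}$ for large $n$.*

*(iii) If $\beta\ge\frac23\log_2n$, the conclusion of (ii) holds for every method with at most $e^{an}$ queries.*

*Proof.* If $\beta<\beta_0$, add independent inequalities until $\beta\ge\beta_0$; a method can simulate these itself. Solvability then follows from Theorem 4.4, since $4^\beta\le n^{3/2}$ for large $n$. Part (i) follows from Theorem 4.3. In (ii) we have $\Lambda\to\infty$, so Theorem 4.1 applies to every polynomial budget. In (iii) we have $\Lambda\ge n$ for large $n$. □

A growing degree is not needed for the obstruction. For each fixed $K$ there are constants $\beta$ and $d$ such that $n$ equalities and $\beta n$ inequalities of degree $d$ are solvable with high probability, while every method with $n^K$ queries fails with high probability.

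The degree condition in Assumption 3.1 is also necessary up to a constant factor. Indeed, suppose that $\Lambda\le\sqrt n$ and $d\le a\Lambda/2$. Then $\dim\mathcal H\le(n+1)^d\le n^{a\Lambda}$, so a method within the budget of Theorem 4.1 can read the whole system and return a solution whenever one exists. The system is therefore infeasible with probability at least $1-e^{-n}$.

The results have the following limits. The constants are large, so the bounds are asymptotic, and all constraints have the same degree. The matching upper bound is proved only under Assumption 3.1, which excludes $m_e=n$, and it allows unrestricted arithmetic. Since $\dim\mathcal H$ queries reveal the whole input, the lower bound does not exclude an algorithm whose running time is polynomial in the number of coefficients, which is the cost measure of [7].

Within this model, we have answered the question raised by the restriction $m\le n$ in [1] as far as evaluations are concerned. Under Assumptions 2.1 and 3.1, the number of evaluations needed to reach a fixed tolerance is $n^{\Theta(\Lambda)}$. Each further $n$ inequalities multiply the exponent by about four, and no choice of smoothing function, generalized inverse or globalization strategy avoids this growth.
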